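# A Short Proof that Restricted Boltzmann Machines are Hard to Approximately Evaluate or Simulate

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio (2010) proved two hardness theorems for Restricted Boltzmann Machines (RBMs) with $n$ visible nodes, $n$ hidden nodes and weights bounded by $\psi(n)=\omega(n)$. Unless P = NP, the probability of a given string cannot be efficiently estimated within a factor $e^{\varepsilon\psi(n)}$, for some constant $\varepsilon>0$. Unless RP = NP, the distribution cannot be efficiently sampled within total variation distance $1/12$. Their proof rests on the PCP theorem and on a reduction from counting to sampling.

We derive both theorems from one elementary identity. The only outside result used is the NP-completeness of exact MAX-CUT. The argument allows both $\varepsilon$ and $1/12$ to be replaced by any constant less than 1.

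## 1. Introduction

An RBM with $n\times n$ weight matrix $A$ and zero biases gives each $x\in\{-1,1\}^n$ the probability

$$\mathrm{RBM}_A(x)=\frac{f_A(x)}{Z_A},\qquad f_A(x)=\sum_{h\in\{-1,1\}^n}e^{h^TAx},\qquad Z_A=\sum_{z\in\{-1,1\}^n}f_A(z).$$

The coordinates of $h$ are the *hidden nodes*, and $Z_A$ is the *partition function*. General RBMs also allow biases and rectangular matrices, so hardness for this special case applies to them too.

Long and Servedio (2010) studied two tasks.

1. **Evaluation:** given $A$ and $x$, estimate $\mathrm{RBM}_A(x)$ within a prescribed factor.
2. **Simulation:** given $A$, generate a string whose distribution is close to $\mathrm{RBM}_A$, or output a circuit that generates one from uniform random bits.

They showed that $Z_A$ is hard to approximate, and deduced that both tasks are hard. These are their Theorems 1, 8 and 13. We prove them, with better constants, as Theorems 1, 4 and 5 below.

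### 1.1. Related work.

The original proof starts from the theorem of Alon and Naor (2004) that $\max_{h,x}h^TAx$ is NP-hard to approximate within some constant factor. That result depends on the PCP theorem (Arora et al., 1998). A binary search converts it into a promise problem about $Z_A$. For simulation, Long and Servedio then construct RBMs that approximate conditional distributions, and estimate a probability one coordinate at a time in the manner of Jerrum, Valiant and Vazirani (1986).

Hardness results for RBMs can also be drawn from the inapproximability of the bounded-degree antiferromagnetic Ising model (Sly & Sun, 2012). Blanca et al. (2020) take this route for identity testing. It requires a substantial analysis of random graph gadgets.

The ingredients of our proof are all known. Signed edge-vertex matrices are used to encode MAX-CUT in Alon and Naor's own reduction, and by Hendrickx and Olshevsky (2010). Summing out a spin of degree two is the classical decoration transformation (Fisher, 1959). Goel, Klivans and Koehler (2020) note that RBMs with such hidden nodes give exactly the Ising models, and Bresler et al. (2019) treat higher degrees. The idea of reading a maximum cut from a low-temperature Ising model appears in Jerrum and Sinclair (1993). Our contribution is to observe that these ingredients alone give the Long–Servedio theorems in full. We have not found this derivation in the literature.

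### 1.2. Our approach.

Given a graph, we use a visible node for each vertex and a hidden node for each edge, with weights $\pm w$. Each edge cut by $x$ then multiplies the probability of $x$ by exactly $\cosh 2w$.

When $w$ is about $\psi(n)$, the factor from a *single* edge outweighs both the number $2^n$ of strings and the permitted error. An estimate therefore reveals the exact size of a maximum cut, so no gap theorem or binary search is needed. A typical sample *is* a maximum cut, so no conditioning or counting is needed either.

## 2. Background and Preliminaries

Let $\|A\|_\infty=\max_{i,j}|A_{ij}|$. A positive number $\hat p$ is *within a factor* $e^t$ of $p$ if $|\ln\hat p-\ln p|\le t$. Estimates may be output directly or through their logarithms. Two distributions are within total variation distance $\eta$ if their probabilities for every event differ by at most $\eta$.

Throughout, $\psi$ is a fixed function with $\psi(n)/n\to\infty$. For the factor $e^{\varepsilon\psi(n)}$, our reduction, like Long and Servedio's, writes down weights that depend on $\psi(n)$. In Theorems 1 and 4 we therefore take $\lfloor\psi(n)\rfloor$ to be computable in $\mathrm{poly}(n)$ time. Appendix A shows how to do without computability. The results for the factor $e^{Kn}$ and for simulation do not use this convention.

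For a graph $G$ on $\{1,\dots,n\}$ and $x\in\{-1,1\}^n$, let $\mathrm{cut}(x)$ be the number of edges $\{u,v\}$ with $x_u\ne x_v$. We write $k=\max_x\mathrm{cut}(x)$.

## 3. Estimating the Partition Function is Hard

**Theorem 1** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm estimates $Z_A$ within a factor $e^{\varepsilon\psi(n)}$ for all $n\times n$ matrices $A$ with $\|A\|_\infty\le\psi(n)$.*

All of our reductions start from MAX-CUT.

**Theorem 2 (Garey, Johnson & Stockmeyer, 1976)** *Given an unweighted graph $G$ and an integer $r$, it is NP-complete to decide whether $k\ge r$.*

Adding isolated vertices does not change $k$. We may thus assume that $G$ has at most $n$ edges and that $n$ exceeds any fixed constant.

For a positive integer $w$, define the $n\times n$ matrix $A=A(G,w)$ as follows. If the $i$th edge is $\{u,v\}$ with $u<v$, set $A_{iu}=w$ and $A_{iv}=-w$. All other entries are zero. Let

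$$\lambda=\cosh 2w\ \ge\ e^{2w-1}.$$

**Lemma 3** *For every $x$ we have $f_A(x)=2^n\lambda^{\mathrm{cut}(x)}$. Consequently*

$$2^n\lambda^k\le Z_A\le 4^n\lambda^k \tag{1}$$

*and*

$$2^{-n}\lambda^{\mathrm{cut}(x)-k}\le \mathrm{RBM}_A(x)\le\lambda^{\mathrm{cut}(x)-k}. \tag{2}$$

**Proof:** The coordinate $(Ax)_i$ is $\pm2w$ if row $i$ belongs to an edge cut by $x$, and is $0$ otherwise. Summing over each $h_i$ separately gives

$$f_A(x)=\prod_{i=1}^n 2\cosh\big((Ax)_i\big)=2^n\lambda^{\mathrm{cut}(x)}.$$

So $Z_A$ is a sum of $2^n$ positive terms, the largest being $2^n\lambda^k$. This gives (1), and dividing $f_A(x)$ by $Z_A$ gives (2). □

**Proof of Theorem 1:** If $\hat Z$ is within a factor $e^t$ of $Z_A$, then (1) gives

$$\big|\log_\lambda\hat Z-k\big|\le\frac{t+n\ln4}{\ln\lambda}\le\frac{t+2n}{2w-1}. \tag{3}$$

Take $w=\lfloor\psi(n)\rfloor$ and $t=\varepsilon\psi(n)$. The right side tends to $\varepsilon/2<1/2$. For large $n$, rounding $\log_\lambda\hat Z$ to the nearest integer therefore yields $k$. The logarithm is needed only to constant additive accuracy, so this solves MAX-CUT in polynomial time. □

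## 4. Estimating a Probability is Hard

**Theorem 4** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm estimates $\mathrm{RBM}_A(x)$ within a factor $e^{\varepsilon\psi(n)}$, given a string $x$ and an $n\times n$ matrix $A$ with $\|A\|_\infty\le\psi(n)$. The same holds for the factor $e^{Kn}$, for every constant $K>0$. Both statements remain true if the algorithm may choose $x$.*

**Proof:** Let $A=A(G,w)$ and let $x$ be any string. If $\hat p$ is within a factor $e^t$ of $\mathrm{RBM}_A(x)$, then (2) gives

$$\big|\mathrm{cut}(x)-\log_\lambda\hat p-k\big|\le\frac{t+n}{2w-1}. \tag{4}$$

For $t=\varepsilon\psi(n)$, take $w=\lfloor\psi(n)\rfloor$. The right side tends to $\varepsilon/2$.

For $t=Kn$, assume that $K$ is an integer and take $w=(K+2)n$, which is at most $\psi(n)$ for large $n$. The right side is at most $(K+1)/(2K+3)<1/2$.

In either case, for large $n$, rounding $\mathrm{cut}(x)-\log_\lambda\hat p$ yields $k$. □

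## 5. Approximate Sampling is Hard

An algorithm that outputs a sampling circuit becomes a sampler when we run the circuit on random bits. It is therefore enough to rule out samplers.

**Theorem 5** *Fix $0<\eta<1$. Unless RP = NP, no randomized polynomial-time algorithm, given an $n\times n$ matrix $A$ with $\|A\|_\infty\le\psi(n)$, outputs a string whose distribution is within total variation distance $\eta$ of $\mathrm{RBM}_A$.*

**Proof:** Let $A=A(G,n)$, which satisfies the weight bound for large $n$. By (2), each string that is not a maximum cut has probability at most $1/\lambda$. Together these strings have probability at most $2^ne^{1-2n}$, which tends to $0$. For large $n$, the sampler thus outputs a maximum cut with probability at least $(1-\eta)/2$.

Run it independently $\lceil 2/(1-\eta)\rceil$ times, and accept if some output cuts at least $r$ edges. If $k<r$ we never accept. If $k\ge r$ we accept with probability at least $1-1/e$. Hence MAX-CUT is in RP. □

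## 6. Discussion

Long and Servedio suggest that RBMs may work well in practice because their weights are smaller than those in the hard instances. A constant bound on each weight is not enough to make simulation easy. Repeat every row of $A(G,1)$ a total of $2n$ times, and add zero columns to make the matrix square. By the calculation in Lemma 3, the first $n$ visible bits have distribution proportional to $\lambda^{\mathrm{cut}(x)}$, now with $\lambda=(\cosh2)^{2n}\ge e^{2n}$. The proof of Theorem 5 then applies to these bits, so that theorem holds even for weights in $\{-1,0,1\}$.

## References

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. In *STOC*, pp. 72–80, 2004.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

Blanca, A., Chen, Z., Štefankovič, D., and Vigoda, E. Hardness of identity testing for restricted Boltzmann machines and Potts models. arXiv:2004.10805, 2020.

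Bresler, G., Koehler, F., Moitra, A., and Mossel, E. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262. Conference version by the first three authors in *STOC*, 2019.

Fisher, M. E. Transformations of Ising models. *Physical Review*, 113:969–981, 1959.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

Goel, S., Klivans, A., and Koehler, F. From Boltzmann machines to neural networks and back again. arXiv:2007.12815, 2020.

Hendrickx, J. M. and Olshevsky, A. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. *SIAM Journal on Matrix Analysis and Applications*, 31(5):2802–2812, 2010.

Jerrum, M. and Sinclair, A. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22(5):1087–1116, 1993.

Jerrum, M., Valiant, L. G., and Vazirani, V. V. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

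Karp, R. M. and Lipton, R. J. Some connections between nonuniform and uniform complexity classes. In *STOC*, pp. 302–309, 1980.

Long, P. M. and Servedio, R. A. Restricted Boltzmann machines are hard to approximately evaluate or simulate. In *ICML*, pp. 703–710, 2010.

Sly, A. and Sun, N. The computational hardness of counting in two-spin models on $d$-regular graphs. arXiv:1203.2602, 2012.

## A. Weight Bounds that are Not Computable

For $\varepsilon<1/2$, Theorems 1 and 4 hold whenever $\psi(n)\le2^{q(n)}$ for some integer polynomial $q$, whether or not $\psi$ is computable. The argument is the standard removal of logarithmic advice by self-reduction (Karp & Lipton, 1980).

One of the values $w=1,2,4,\dots,2^{q(n)}$ satisfies $\psi(n)/2<w\le\psi(n)$. Call it *good*. For this value, the right sides of (3) and (4) with $t=\varepsilon\psi(n)$ are at most $\varepsilon+o(1)$. For large $n$, rounding then reports the maximum cut size of every spanning subgraph of $G$.

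Try each candidate $w$, abandoning it if a call exceeds its polynomial time bound or returns no valid estimate. Starting from $G$, go through the edges, and delete each one whose removal leaves the reported value unchanged. If the remaining graph $H$ is bipartite, record a proper 2-coloring of it.

For the good $w$, the graph $H$ has maximum cut size $k$. Deleting any edge of $H$ brings this below $k$, because it already did so in a supergraph of $H$. A maximum cut of $H$ therefore cuts every edge, so $H$ is bipartite with $k$ edges. The recorded coloring that cuts the most edges of $G$ is thus a maximum cut of $G$.

Some limit on the growth of $\psi$ is necessary when weights are written in binary and estimates are given by their logarithms. Take $\psi(n)=2^{2^n}$. If $n^2\|A\|_\infty\le\varepsilon\psi(n)/2$, then $4^n$ is an adequate estimate of $Z_A$. Otherwise the input has $\Omega(2^n)$ bits, and enumerating all pairs $(h,x)$ takes polynomial time.
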